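# Stepwise deletion and addition of single knots is optimal up to constants when started from the full model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression splines of any fixed order are fitted by the usual stepwise search, which adds or deletes the single knot that most lowers a penalized residual sum of squares. The candidate knots form an equispaced grid with $N$ cells, and the design is assumed regular with respect to this grid. We show that a search started with all candidates comes within a constant factor of the global minimum in at most $2N$ steps, for every data vector. For subgaussian errors and a large enough logarithmic penalty, the estimate satisfies the oracle inequality of exhaustive knot selection. With a data-chosen penalty and known noise level, it attains the minimax order for splines with unknown knots on the grid. Started from the polynomial fit, the same search can miss the minimum by a factor of order $N$.

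*Key words and phrases.* Variable knot splines, stepwise regression, local search, oracle inequality, spatial adaptation.

## 1. Introduction

Consider observations

$$Y_i=m_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

at nonrandom points of $[0,1]$. For a set $T$ of knots, let $\hat m_T$ be the least squares spline of order $k$ with these knots and $\mathrm{RSS}(T)$ its residual sum of squares. The traditional way to choose $T$ is to add and delete knots one at a time, guided by a criterion such as

$$F_\lambda(T)=\mathrm{RSS}(T)+\lambda|T|.\tag{1.2}$$

Variants of this idea appear in Smith (1982), Friedman and Silverman (1989), Breiman (1991), Friedman (1991) and Stone, Hansen, Kooperberg and Truong (1997). The resulting estimate is defined only by the path of a search. Mammen and van de Geer (1997) regarded this as the obstacle to a theory, and replaced the number of knots by a total variation penalty. Their estimate is a variable knot spline that solves a convex problem. It can be computed stepwise from either end, starting with all knots or with none, and it adapts to inhomogeneous smoothness. Whether the stepwise least squares estimates themselves adapt was left open.

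We answer this question for steepest descent on (1.2), for every order $k$, under a regularity condition on the design. The answer depends on the end from which the search starts. From the full model, the search does as well as exhaustive selection of knots from the grid, up to constants. No logarithm is lost, and nothing is assumed about the sizes, signs or spacings of the true knots. From the polynomial fit, the search can fail completely.

Oracle inequalities for *global* minimizers of criteria like (1.2) are known [Kohler (1999), Birgé and Massart (2001)]. Shen, Han and Han (2022) found the minimax rates for splines with unknown knots. They point out that efficient algorithms for the global minimizer are available for discontinuous fits and for continuous linear splines. Thus the risk bounds below are attainable by other means, for instance by dynamic programming over discontinuous piecewise polynomials. What is new is that the ordinary stepwise search attains them. Bounds of this kind for total variation penalties involve the spacings of the true knots [Guntuboyina, Lieu, Chatterjee and Sen (2020), Ortelli and van de Geer (2021)].

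The results on greedy methods that we know concern other algorithms or other conditions. Acharya, Diakonikolas, Li and Schmidt (2016) and Fryzlewicz (2018) merge many segments of a discontinuous fit in each pass. Siegel and Xu (2022) obtain rates for the orthogonal greedy algorithm in terms of a variation norm. Xu, Cai and Tan (2026) study spatial adaptation of CART. The theory of forward–backward selection in Zhang (2011) needs sparse eigenvalue bounds, and these are not uniform for truncated powers at neighbouring knots.

Since (1.2) has very bad local minima, the proof has to follow the search. The danger is that a long sequence of cheap deletions erodes a feature that no single addition can restore. We first show that, if the data are close to a spline with $p$ knots, only $O(p\log N)$ of the initial knots matter. We then remove the logarithm with a weighted criterion that decreases along the path.

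Section 2 gives the algorithm and the deterministic results, Section 3 the risk bounds, and Section 4 the example for the other starting point. The longer proofs are in Section 5.

## 2. The estimate and its algorithm

Fix $k\ge1$ and $N\ge 2$, and let $G=\{1/N,\dots,(N-1)/N\}$ be the set of candidate knots. For $T\subset G$, the space $\mathscr S_T$ is spanned by $1,\dots,x^{k-1}$ and the functions $(x-t)_+^{k-1}$, $t\in T$. For $k=1$ we read $(x-t)_+^0$ as $1\{x\ge t\}$ and assume $x_i<1$. Put $\|u\|_n^2=n^{-1}\sum u(x_i)^2$. Throughout we assume that

$$A^{-1}\int_0^1u^2\le\|u\|_n^2\le A\int_0^1u^2\qquad\text{for all }u\in\mathscr S_G.\tag{2.1}$$

This holds with $A=A(k)$ for $x_i=(i-\frac12)/n$ and $N\le n/k$, since the two norms are then equivalent for polynomials on each cell. Constants depend only on $k$ and $A$ unless we say otherwise.

**ALGORITHM 1.**

*Step* 1. Put $T=G$.

*Step* 2. Among the sets obtained from $T$ by adding or deleting one point of $G$, find a set $T'$ with the smallest value of $F_\lambda$. Break ties by any fixed rule.

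*Step* 3. If $F_\lambda(T')<F_\lambda(T)$, replace $T$ by $T'$ and return to Step 2. Otherwise stop.

We write $\hat T_\lambda$ for the final set, or for any iterate reached after $2N$ or more steps. The corresponding fit is $\hat m_\lambda$. All results hold for either choice.

Let $\bar T$ consist of $T$, the $k$ points $-(k-1)/N,\dots,0$ and the $k$ points $1,\dots,1+(k-1)/N$. The *B-splines of $T$* are those whose knots are $k+1$ consecutive points of $\bar T$. They form a basis of $\mathscr S_T$. Let $\mathscr B$ be the set of B-splines of all $T\subset G$.

**THEOREM 1.** *Assume* (2.1). *There are constants $0<c\le1$ and $C$ such that the following holds for all $Y\in\mathbf R^n$ and $\lambda>0$. Let $g$ be a spline with $p$ knots in $G$ such that*

$$\Big|\sum_i(Y_i-g(x_i))B(x_i)\Big|\le c\sqrt{\lambda n}\,\|B\|_n\qquad\text{for all }B\in\mathscr B.\tag{2.2}$$

*Then*

$$F_\lambda(\hat T_\lambda)\le n\|Y-g\|_n^2+C\lambda p,\qquad n\|\hat m_\lambda-g\|_n^2+\lambda|\hat T_\lambda|\le C\lambda(p+1).$$

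Condition (2.2) is a multiresolution condition in the spirit of Davies and Kovac (2001). A spline that satisfies it always exists, and this gives the next result.

**THEOREM 2.** *Assume* (2.1). *Let $\lambda'=c^2\lambda/(k+1)$, and let $S'$ minimize $F_{\lambda'}$ over all subsets of $G$. Then, for every $Y$,*

$$F_\lambda(\hat T_\lambda)\le\mathrm{RSS}(S')+C\lambda|S'|\le C'\min_{T\subset G}F_\lambda(T),$$

$$n\|\hat m_\lambda-\hat m_{S'}\|_n^2+\lambda|\hat T_\lambda|\le C\lambda(|S'|+1).$$

PROOF. Adding the at most $k+1$ interior knots of $B$ to $S'$ lowers the residual sum of squares by at most $(k+1)\lambda'$. Hence $g=\hat m_{S'}$ satisfies (2.2), and Theorem 1 applies. Finally, $\mathrm{RSS}(S')+C\lambda|S'|\le C'F_{\lambda'}(S')\le C'\min F_\lambda$. □

The factor $C'$ alone would say little in statistics, because $\mathrm{RSS}$ is dominated by noise. The useful facts are that the additive error is only $C\lambda|S'|$ and that the two fits are close.

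## 3. Oracle inequalities. Rates of convergence

Assume now that the errors in (1.1) are independent, with $E\exp(u\varepsilon_i)\le\exp(\sigma^2u^2/2)$ for all real $u$. The function $m_0$ is arbitrary. Put

$$b_p^2=\min_{|S|=p}\ \min_{g\in\mathscr S_S}\|g-m_0\|_n^2,\qquad \psi(p)=(p+1)\log\frac{eN}{p+1},\qquad 0\le p<N.$$

**THEOREM 3.** *Assume* (2.1). *There are constants $C_1,C_2,C$ with the following properties.*

(i) *If $\lambda\ge C_1\sigma^2\log(eN)$, then*

$$E\Big[\|\hat m_\lambda-m_0\|_n^2+\frac{\lambda|\hat T_\lambda|}n\Big]\le C\min_p\Big\{b_p^2+\frac{\lambda(p+1)}n\Big\}.$$

(ii) *Let $\hat\lambda$ minimize $\mathrm{RSS}(\hat T_\lambda)+C_2\sigma^2\psi(|\hat T_\lambda|)$ over the values $\lambda=2^i\sigma^2$ with $1\le2^i\le2C_1\log(eN)$. Then*

$$E\|\hat m_{\hat\lambda}-m_0\|_n^2\le C\min_p\Big\{b_p^2+\frac{\sigma^2\psi(p)}n\Big\}.$$

For normal errors and $k+1\le p<N$, the order $\sigma^2\psi(p)/n$ cannot be improved over the splines with $p$ knots in $G$. Indeed, this class contains every combination of $\lfloor p/(k+1)\rfloor$ out of $\lfloor(N-2)/k\rfloor$ disjointly supported B-splines, so the lower bound for sparse normal means applies [Birgé and Massart (2001); compare Shen, Han and Han (2022)].

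**COROLLARY 4.** *Under the conditions of Theorem* 3(i), *if $\mathrm{TV}(m_0^{(k-1)})\le V$, then*

$$E\|\hat m_\lambda-m_0\|_n^2\le C\big\{V^{2/(2k+1)}(\lambda/n)^{2k/(2k+1)}+\lambda/n+V^2N^{1-2k}\big\}.$$

For $N$ of order $n$ and $\lambda$ of order $\log n$, this is the rate of Theorem 10 in Mammen and van de Geer (1997), with $n$ replaced by $n/\log n$. Their penalty is tuned to $V$. Here one value of $\lambda$ serves for all $V$ and for all splines with knots in $G$.

The constants have not been optimized, and the theorem does not cover the particular constant used in BIC. We also do not bound the number of steps until Algorithm 1 stops, only the number after which the guarantees hold.

## 4. The starting point matters

For the total variation penalty, the algorithms that start with all knots and with no knots give the same estimate. For (1.2) they do not.

**PROPOSITION 5.** *Assume* (2.1). *For $N$ larger than a constant and every $\lambda>0$, there is a data vector for which no addition to the empty set lowers $F_\lambda$, although $F_\lambda(\emptyset)\ge C^{-1}N\min_TF_\lambda(T)$.*

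The data are a single narrow B-spline. Theorem 1 is therefore a property of the path from the full model, and not of all local minima.

## 5. Proofs

### Preliminaries

Stretch $[0,1]$ to $[0,N]$, so that $G=\{1,\dots,N-1\}$. Put

$$\langle u,v\rangle=\frac Nn\sum u(x_i)v(x_i),\qquad\|u\|^2=\langle u,u\rangle,\qquad a^2=\frac{N\lambda}n.$$

Let $P_T$ be the projection onto $\mathscr S_T$. The criterion is then a multiple of $\|Y-P_TY\|^2+a^2|T|$. We write $\|u\|_Q$ for the Lebesgue $L_2$ norm on $Q\cap[0,N]$. Polynomials have degree less than $k$. The symbols $\lesssim$ and $\asymp$ denote bounds up to constants.

Let $J_s(u)$ be the coefficient of $(x-s)_+^{k-1}$ in a spline $u$. A B-spline with knots $t_0,\dots,t_k$ and support $I$ is normalized as

$$B(x)=(-1)^k|I|^{1/2}[t_0,\dots,t_k](x-\cdot)_+^{k-1}.$$

Then

$$0\le B\le|I|^{-1/2},\qquad|J_{t_i}(B)|=|I|^{1/2}\Big/\prod_{l\ne i}|t_i-t_l|.\tag{5.1}$$

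We use the stability of B-splines [de Boor (1978)]. For any knots, the coefficient of $B_j$ in a spline is at most a constant times the $L_2$ norm of the spline on a longest knot interval in the support $I_j$ of $B_j$. Such an interval can be chosen inside $[0,N]$. By (2.1), therefore,

$$\Big\|\sum\alpha_jB_j\Big\|^2\asymp\sum\alpha_j^2\qquad\text{for the B-splines of any }T.\tag{5.2}$$

We need two further consequences of (2.1). First, applying it to the sum of the B-splines of $G$ that cover a cell shows that the cell holds $O(n/N)$ design points. So for cellwise polynomials, the empirical $L_1$ and $L_2$ norms on a union of cells are bounded by the Lebesgue norms, up to constants.

Second, let $\Omega\subset[0,N]$ be an interval with integer end points and $q$ a polynomial. Keep those terms of its expansion in the B-splines of $G$ that are supported in $\Omega$. This changes $q$ on $\Omega$ in at most $2k$ cells, by $O(\sup_\Omega|q|)$. Thus (2.1) gives $|\Omega|\sup_\Omega q^2\lesssim\|1_\Omega q\|^2$ once $|\Omega|\ge\ell$, for a constant integer $\ell\ge2k$. The least squares polynomial $\Pi_\Omega u$ on such an interval therefore satisfies

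$$\sup_\Omega|\Pi_\Omega u|\lesssim|\Omega|^{-1}\langle1_\Omega,|u|\rangle.\tag{5.3}$$

The next lemma is a form of the decay estimates of Combes and Thomas (1973) and Demko (1977).

**LEMMA 6.** *For every $C_0$ there is $\kappa\in(0,\frac12]$ with the following property. If $|\phi_i-\phi_j|\le C_0(1+|\log(|I_i|/|I_j|)|)$ for $|i-j|<k$, then every $u=\sum\alpha_jB_j$ satisfies*

$$\sum e^{2\kappa\phi_j}\alpha_j^2\lesssim\sum e^{2\kappa\phi_j}\langle u,B_j\rangle^2.$$

*The same holds for all smaller $\kappa>0$.*

PROOF. The Gram matrix is banded and has a bounded inverse by (5.2). By (5.1), its entries are $O(\min(|I_i|/|I_j|,|I_j|/|I_i|)^{1/2})$. For small $\kappa$, conjugation by $\mathrm{diag}(e^{\kappa\phi_j})$ changes each entry, and hence the matrix in operator norm, by $O(\kappa)$. The inverse stays bounded. □

For $t\in G\setminus T$, write $(\cdot-t)_+^{k-1}-P_T(\cdot-t)_+^{k-1}=D_T(t)\,e_{T,t}$ with $\|e_{T,t}\|=1$ and $D_T(t)>0$. Adding $t$ to $T$, or deleting it again, changes the residual sum of squares by $\langle Y,e_{T,t}\rangle^2$. Put

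$$\Phi(d_1,\dots,d_k)=d_1\cdots d_k/(\max_id_i)^{1/2}.$$

This function increases in each argument.

**LEMMA 7.** *Let $d_1\le\dots\le d_k$ be the distances from $t$ to its $k$ nearest points in $\bar T$. Let $B_*$, with support $I_*$, be the B-spline with these knots and $t$. Expand $e=e_{T,t}=\sum\alpha_jB_j$ in the B-splines of $T\cup\{t\}$. Then*

$$D_T(t)\asymp\Phi(d_1,\dots,d_k),\qquad|\langle e,B_*\rangle|\asymp1,\qquad\sum|\alpha_j|\lesssim1.$$

*Moreover, $\langle e,B_j\rangle=0$ unless $t$ is a knot of $B_j$, and then $|\langle e,B_j\rangle|\lesssim(|I_*|/|I_j|)^{1/2}$.*

PROOF. We have $\langle e,B_j\rangle=J_t(B_j)D_T(t)$. By (5.1),

$$|J_t(B_*)|\asymp1/\Phi(d_1,\dots,d_k),\qquad|J_t(B_j)|\lesssim(|I_*|/|I_j|)^{1/2}|J_t(B_*)|.$$

Also $|\langle e,B_*\rangle|\lesssim1$, and $1=\sum\alpha_j\langle e,B_j\rangle\lesssim|\langle e,B_*\rangle|$, since at most $k+1$ terms are nonzero. For the sum of the $|\alpha_j|$, use Lemma 6 with $\phi_j=|j-j_*|$, where $B_{j_*}=B_*$. □

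### The residual away from the knots of $g$

Fix a spline $g$ and a set $S\subset\{0,\dots,N\}$ that contains $0$, $N$ and the knots of $g$. For any $T$ put

$$r_T=g-P_Tg,\qquad R_T(t)=\langle r_T,(\cdot-t)_+^{k-1}\rangle,$$

$$c_T(t)=\langle g,e_{T,t}\rangle=R_T(t)/D_T(t),\qquad M_T=\max_{t\in G\setminus T}|c_T(t)|,$$

with $M_G=0$. We drop the index $T$ when it is fixed. The function $R$ vanishes on $T$ and outside $(0,N)$. Lemma 7 gives, for every integer $s$ and any distinct $t_1,\dots,t_k\in\bar T$,

$$|R(s)|\lesssim M\,\Phi(|s-t_1|,\dots,|s-t_k|).\tag{5.4}$$

If $d_1,\dots,d_k$ are the distances from a point $x$ to its $k$ nearest points in $\bar T$, put

$$\Lambda(x,\rho)=\Phi(1+d_1/\rho,\dots,1+d_k/\rho)\ge1.$$

**LEMMA 8.** *There is a constant $\kappa>0$ such that, if $(x-2\rho,x+2\rho)\subset(0,N)$ contains no point of $S$ and $1\le h\le\rho$, then*

$$\|r\|_{[x-h,x+h]}\lesssim(h/\rho)^\kappa M\Lambda(x,\rho).$$

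PROOF. Let $L\ge2$ be a constant chosen below. Define

$$s_0=\lceil x+\rho\rceil,\qquad s_{\nu+1}=s_\nu+l_\nu,\qquad l_\nu=\max(1,\lfloor(x+2\rho-s_\nu)/L\rfloor),$$

and define points to the left of $x$ symmetrically. Let $U$ be the set of these points that lie in $G$. It contains all knots of $g$, so $r=\sum\alpha_jB_j$ in the B-splines of $T\cup U$. Their supports have length $O(\rho)$. The recursion gives

$$y_\nu/l_\nu\lesssim Le^{2\nu/L},\qquad\text{where }y_\nu=|s_\nu-x|\ge\rho.$$

Now $\langle r,B_j\rangle=\sum_sJ_s(B_j)R(s)$, and only knots $s\in U\setminus T$ contribute. We claim that, for $s=s_\nu$,

$$|J_s(B_j)R(s)|\lesssim M\Lambda\,(y_\nu/l_\nu)^k,\qquad\Lambda=\Lambda(x,\rho).\tag{5.5}$$

Suppose that $B_j$ has $q$ knots outside $\bar T$ besides $s$. If $q=0$, the left side is $|c_T(s)\langle e_{T,s},B_j\rangle|\lesssim M$. If $q\ge1$, apply (5.4) to the $k-q$ knots of $B_j$ in $\bar T$, together with $q$ others among the $k$ points of $\bar T$ nearest to $x$. The distances from $s$ to the former cancel against (5.1). The latter contribute at most $y_\nu^{q-1/2}\Lambda$. The other $q$ knots of $B_j$ are at least $l_\nu$ away from $s$. So the left side of (5.5) is $O(M\Lambda|I_j|^{1/2}y_\nu^{q-1/2}l_\nu^{-q})$, which proves the claim.

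Apply Lemma 6 with

$$\phi_j=\log_+\frac{\rho}{h+|I_j|+\mathrm{dist}(x,I_j)}-\#\{\text{points of }U\text{ strictly between }x\text{ and }I_j\}.$$

The constant $C_0$, and hence $\kappa$, does not depend on $L$. If $s_\nu$ is a knot of $B_j$, then $\phi_j\le k+1-\nu$. For $L$ large enough, (5.5) yields

$$\sum e^{2\kappa\phi_j}\alpha_j^2\lesssim M^2\Lambda^2\sum_\nu e^{-2\kappa\nu}(Le^{2\nu/L})^{2k}\lesssim M^2\Lambda^2.$$

If $I_j$ meets $(x-h,x+h)$, then $e^{\phi_j}\ge\rho/(2h+|I_j|)$. Summing over these $j$,

$$\|r\|^2_{[x-h,x+h]}\lesssim\sum\alpha_j^2\frac h{h+|I_j|}\lesssim(h/\rho)^{2\kappa}\sum e^{2\kappa\phi_j}\alpha_j^2.\qquad\square$$

Let $\mu$ be the measure with mass $(N/n)r(x_i)$ at $x_i$, so that $R(t)=\int(x-t)_+^{k-1}d\mu(x)$. For a smooth function $\chi$, define the measure $\mu_\chi$ by $\chi(t)R(t)=\int(x-t)_+^{k-1}d\mu_\chi(x)$. It is a constant multiple of the $k$th derivative of $\chi R$. For every $u\in\mathscr S_G$,

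$$\int u\,d\mu_\chi=\sum_{s\in G}J_s(u)\chi(s)R(s).\tag{5.6}$$

**LEMMA 9.** *Let $Q\subset[0,N]$ be a half-open interval with integer end points and length $\rho\ge k$, on which $|\chi^{(i)}|\lesssim\rho^{-i}$ for $0\le i\le k$. Put $\nu=\|r\|_Q$ if $Q$ contains $k$ points of $T$. Otherwise put $\nu=\|r\|_Q+\rho^{1/2-k}\max_{Q\cap\mathbf Z}|R|$. Then*

$$\int_Q|u|\,d(|\mu|+|\mu_\chi|)\lesssim\nu\|u\|_Q\qquad\text{for all }u\in\mathscr S_G.$$

PROOF. The variation of $R^{(k-1)}$ on $Q$ is $O(\rho^{1/2}\|r\|_Q)$. In the first case $R$ has $k$ zeros in $Q$, and Rolle's theorem gives $|R^{(i)}|\lesssim\rho^{k-i-1/2}\nu$ for $i<k$. In the second case the same bound follows after subtracting the polynomial that interpolates $R$ at $k$ integers of $Q$ with spacings of order $\rho$. By Leibniz's rule, $\mu_\chi-\chi\mu$ has a density of size $O(\rho^{-1/2}\nu)$ on $Q$. Now use the Cauchy–Schwarz inequality. □

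### Thinning a knot set

Let $\epsilon>0$ be small. A *box* is a maximal dyadic interval $Q\subset(0,N)$ with $|Q|\le\epsilon\,\mathrm{dist}(Q,S)$, provided that $|Q|\ge k$. As in any Whitney decomposition, $|Q|\asymp\epsilon\,\mathrm{dist}(Q,S)$. The concentric enlargements $5Q$ have bounded overlap, and those that meet have comparable lengths. Points of $(0,N)$ outside the boxes are within $O(1/\epsilon)$ of $S$.

Call $\tilde T\subset T$ a *thinning* of $T$ if every point of $T\setminus\tilde T$ lies in a box that contains at least $k$ points of $\tilde T$. A tilde marks quantities defined from $\tilde T$.

**LEMMA 10.** *For all $\epsilon$ below a constant, every thinning satisfies $\tilde M\le2M$. For $t\in G\setminus T$,*

$$|\tilde c(t)|\le|c(t)|+C\epsilon^\kappa\tilde M,\qquad|c(t)|\le C|\tilde c(t)|+C\epsilon^\kappa\tilde M.$$

PROOF. Call a box active if it meets $T\setminus\tilde T$. For an active box $Q$, apply Lemma 8 to $\tilde T$ at the centre of $Q$, with $\rho=\mathrm{dist}(Q,S)/2$. Here $\Lambda\lesssim1$, so $\|\tilde r\|_{12Q}\lesssim\epsilon^\kappa\tilde M$. If $t\in5Q\cap G$ and $t\notin\tilde T$, then $\tilde I_*\subset12Q$, and Lemma 7 gives

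$$|\tilde c(t)|\asymp|\langle\tilde r,\tilde B_*\rangle|\lesssim\epsilon^\kappa\tilde M.\tag{5.7}$$

Let $\chi=1-\prod(1-\chi_Q)$, the product being over active boxes. Here $\chi_Q$ is a rescaled smooth cutoff, equal to $1$ on $3Q$ and supported in $5Q$. Then $(1-\chi)\tilde R$ vanishes on $T$. For $t\notin T$ and $e=e_{T,t}$ we have $c(t)=\langle\tilde r,e\rangle$, and (5.6) gives

$$c(t)=\int e\,d\tilde\mu_\chi+(1-\chi(t))\,\tilde c(t)\,\frac{\tilde D(t)}{D(t)}.\tag{5.8}$$

If the support of a B-spline of $T\cup\{t\}$ meets $5Q$ for an active $Q$, then $5Q$ contains one of its knots, because $Q$ contains a point of $T$. This happens for only $O(1)$ boxes. By Lemmas 7 and 9, the integral in (5.8) is therefore $O(\epsilon^\kappa\tilde M)$.

Always $\tilde D\ge D$. If $\chi(t)\neq1$, then $t$ lies in no $3Q$ with $Q$ active. Its nearest knots in active boxes can then be replaced by points of $\tilde T$ in the same boxes, at most twice as far away. So $\tilde D(t)\lesssim D(t)$ by Lemma 7, and the second inequality follows.

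The first inequality follows from (5.8) if $\chi(t)=0$, and from (5.7) otherwise. Together with (5.7) for $t\in T\setminus\tilde T$, it gives $\tilde M\le M+C\epsilon^\kappa\tilde M$. □

### The weights

There are $O(|S|\log N)$ boxes for fixed $\epsilon$. The logarithm comes from scales at which a group of points of $S$ looks like one isolated point. We now construct an operator that discounts these scales.

For a nonempty proper subset $\mathcal C$ of consecutive points of $S$, put $d=\ell+\mathrm{diam}\,\mathcal C$ and $d'=\mathrm{dist}(\mathcal C,S\setminus\mathcal C)$. Call $\mathcal C$ a *cluster* if $d'\ge16d$. Its *windows* are the intervals $\Omega=[x-\rho,x+\rho)$ with $x=\min\mathcal C$ and $\rho=4d,8d,16d,\ldots\le d'/4$. The definitions give the following facts.

- Clusters are nested or disjoint, so there are at most $2|S|$ of them.
- No point of $S$ has distance in $(\rho/4,4\rho)$ from the centre of a window.
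- Two windows are either separated by at least the larger radius, or one lies in the middle half of the other. In particular, end points of distinct windows are at least half the larger radius apart.

The *depth* $\delta(\Omega)$ is the smaller of the number of smaller windows and the number of larger windows of the same cluster. For any set $I$, let $\delta(I)$ be the depth of the smallest window containing it, or $0$ if there is none. Depth changes by at most one when we pass to the next larger window, or from a maximal window to none.

For intervals $I\subset I'$, the windows that contain $I$ but not $I'$ have radii that are at least $|I|/2$ and at least double from one to the next. Each has an end point in $I'$, so at most one has radius above $2|I'|$. Passing to the union, we obtain for any two intersecting intervals

$$|\delta(I)-\delta(I')|\lesssim1+|\log(|I|/|I'|)|.\tag{5.9}$$

Let $\gamma>0$ be small and put $w(I)=e^{-\gamma\delta(I)}$. On $\mathbf R^n$, let $H_\Omega u=1_\Omega(u-\Pi_\Omega u)$. This is the projection onto the vectors supported in $\Omega$ that are orthogonal to polynomials. Write $\Omega^-$ and $\Omega^+$ for the next smaller and next larger window of the same cluster, when they exist. The operators $H_\Omega-H_{\Omega^-}$ are mutually orthogonal projections. Define

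$$W=\mathrm{Id}-\sum_\Omega(1-w(\Omega))(H_\Omega-H_{\Omega^-}).$$

Then $0<W\le\mathrm{Id}$, and $W^s$ has the same form with $w^s$ in place of $w$. Summation by parts gives, for every interval $I$,

$$W^s-w(I)^s=\sum_\Omega\big(w(\Omega)^s-w(\Omega^+)^s\big)\big(H_\Omega-1\{\Omega\supset I\}\big).\tag{5.10}$$

**LEMMA 11.** *Let $\gamma$ be below a constant, and let $T'\subset T$. Let $u$ be a B-spline of $T'$ with support $I$, or let $u=e_{T'\setminus\{t\},t}$ with $t\in T'$ and $I=I_*$ as in Lemma 7. Then, for $|s|\le1$,*

$$\|(W^s-w(I)^s)u\|\lesssim\gamma\,w(I)^s,\qquad|\langle r_T,Wu\rangle|\lesssim\gamma\,M_T\,w(I).$$

PROOF. Let $\Omega$ be a window with centre $x$ and radius $\rho$, and put $\Lambda=\Lambda(x,\rho)$. We first show that

$$|\langle r,1_\Omega v\rangle|\lesssim M\Lambda\|v\|_\Omega\qquad\text{for }v\in\mathscr S_T.\tag{5.11}$$

Take a rescaled cutoff $\chi$ supported in $\Omega$ and equal to $1$ on its middle half. By (5.6), $\int v\,d\mu_\chi=0$. The measure $1_\Omega\mu-\mu_\chi$ is carried by the two outer quarters of $\Omega$. A quarter outside $[0,N]$ contributes nothing. For a quarter inside $[0,N]$, Lemma 8 (applied to its two halves) and (5.4) show that $\nu\lesssim M\Lambda$ in Lemma 9. This proves (5.11).

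Now let $u=B$ be a B-spline, and put $u_\Omega=(H_\Omega-1\{\Omega\supset I\})B$. This vector vanishes unless $\Omega$ contains a knot of $B$. For windows that do, there are three cases.

*Case* 1. $|I|>6\rho$. Number the knots $t_1,\dots,t_{k+1}$ of $B$ by their distances $f_1\le\dots\le f_{k+1}$ from $x$. Let $q\le k$ of them be within $3\rho$ of $x$. Take a rescaled cutoff $\chi$ equal to $1$ on $\Omega$ and supported within $2\rho$ of $x$. For $y\in\Omega$, up to sign and a polynomial in $y$, $B(y)$ equals

$$|I|^{1/2}[t_1,\dots,t_{k+1}]\{\chi(\cdot)(y-\cdot)_+^{k-1}\}=|I|^{1/2}[t_1,\dots,t_q]\frac{\chi(\cdot)(y-\cdot)_+^{k-1}}{\prod_{i>q}(\cdot-t_i)}.$$

Bound the last divided difference by the derivative of order $q-1$. Since $f_{k+1}\ge|I|/2$ and the $t_i$ belong to $\bar T$, the expression is at most a constant times

$$\frac{|I|^{1/2}\rho^{k-q}}{\prod_{i>q}f_i}\lesssim\frac{|I|^{-1/2}}{\prod_{i\le k}(1+f_i/\rho)}\le\frac{|I|^{-1/2}}\Lambda.$$

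By (5.3), the same bound holds for $B-\Pi_\Omega B$ on $\Omega$. Hence $\|u_\Omega\|\lesssim(\rho/|I|)^{1/2}$. The factor $\Lambda$ cancels in (5.11), which gives $|\langle r,u_\Omega\rangle|\lesssim M(\rho/|I|)^{1/2}$.

*Case* 2. $I\subset\Omega$. Then $\Lambda\lesssim1$ and $u_\Omega=-1_\Omega\Pi_\Omega B$. By (5.3) and (5.11), the same two bounds hold with $(|I|/\rho)^{1/2}$ in place of $(\rho/|I|)^{1/2}$.

*Case* 3. $|I|\le6\rho$ and $I\not\subset\Omega$. Again $\Lambda\lesssim1$, so $\|u_\Omega\|\lesssim1$ and $|\langle r,u_\Omega\rangle|\lesssim M$. These windows have end points in $I$ that are at least $|I|/12$ apart. So there are $O(1)$ of them, and their depths are $\delta(I)+O(1)$.

Insert these bounds in (5.10), whose coefficients are $O(\gamma w(\Omega)^s)$. The windows containing a given knot have geometrically increasing radii, and (5.9) bounds $w(\Omega)^s/w(I)^s$. For small $\gamma$ the sums are $O(\gamma w(I)^s)$. As $\langle r,B\rangle=0$, both assertions follow for B-splines.

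For $u=e=\sum\alpha_jB_j$, put $\delta_j=|\delta(I_j)-\delta(I_*)|$. By (5.9), Lemma 6 applies with $\phi_j=|j-j_*|+\delta_j$. By Lemma 7 its right side is bounded when $\kappa$ is small. Hence $\sum|\alpha_j|e^{\kappa\delta_j}\lesssim1$. For $\gamma\le\kappa/2$,

$$|w(I_j)^s-w(I_*)^s|\lesssim\gamma e^{\kappa\delta_j}w(I_*)^s.$$

Summing the bounds for the $B_j$ completes the proof. □

**LEMMA 12.** *Let $\epsilon$ and $\gamma$ be below a constant.*

(i) *If $\Sigma$ consists of $k$ grid points from each box and all points of $G$ outside the boxes, then $\mathrm{tr}(WP_\Sigma)\le C(\epsilon,\gamma)|S|$.*

(ii) *Every spline $u$ with knots in $S$ satisfies $\|u-Wu\|\lesssim\gamma\|u\|$.*

PROOF OF (i). Put $s(x)=\mathrm{dist}(x,S)$. By (5.2) and Lemma 11,

$$\mathrm{tr}(WP_\Sigma)\lesssim\sum_j\langle WB_j,B_j\rangle\lesssim\sum_jw(I_j),$$

where the sums are over the B-splines of $\Sigma$. Let $x$ be in the box that contains the left end of $I_j$, or in the unit cell if there is no such box. The convex hull of $x$ and $I_j$ has length $O(1+\epsilon s(x))$. At an end point of a window, $s$ is comparable with the radius. So only $O(1)$ windows contain $x$ or $I_j$ without containing this hull, and $w(I_j)\lesssim w(\{x\})$. Consequently,

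$$\sum_jw(I_j)\lesssim1+\epsilon^{-1}\int_0^N\frac{w(\{x\})}{1+s(x)}\,dx.$$

Each set $\Omega\setminus\Omega^-$ contributes $O(w(\Omega))$ to the integral, for a total of $O(|S|/\gamma)$. The points with $s(x)\le64\ell$ contribute $O(|S|)$.

For any other $x$, the set $S\cap[x-64s(x),x+64s(x)]$ has diameter greater than $s(x)/64$. Otherwise it would be a cluster, and $x$ would lie in one of its sets $\Omega\setminus\Omega^-$. Hence $1/s(x)\le64\sum|\Gamma|/s(x)^2$, where $\Gamma$ runs over the gaps between consecutive points of $S$ inside this interval. A given gap $\Gamma$ occurs only if $s(x)\gtrsim|\Gamma|+\mathrm{dist}(x,\Gamma)$. It therefore contributes $O(1)$ to the integral.

PROOF OF (ii). Put $u=0$ outside $[0,N]$. For a given cluster, let $\rho_0$ and $\rho_1$ be the radii of its smallest and largest windows, and let $u_0$ and $u_1$ be the averages of $|u|$ over them. Between these two windows, $u$ is a polynomial on each side of the cluster. By (5.3), a window of radius $\rho$ therefore satisfies

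$$\|(H_\Omega-H_{\Omega^-})u\|^2\lesssim\frac1\rho\Big(\int_\Omega|u|\Big)^2\lesssim\frac{\rho_0}\rho\,\rho_0u_0^2+\frac\rho{\rho_1}\,\rho_1u_1^2.$$

Multiply by $(1-w(\Omega))^2\le\gamma^2\delta(\Omega)^2$ and sum over the windows. The cluster contributes $O(\gamma^2(\rho_0u_0^2+\rho_1u_1^2))$ to $\|u-Wu\|^2$. The windows with their middle halves removed are pairwise disjoint. So the sum over all clusters is $O(\gamma^2)$ times the squared $L_2$ norm of the Hardy–Littlewood maximal function of $u$. The maximal theorem completes the proof. □

### Proof of Theorem 1

Put $z=Y-g$. By (2.2), $|\langle z,B\rangle|\lesssim ca$ for all $B\in\mathscr B$. By Lemma 7 and (5.2),

$$|\langle z,e_{T,t}\rangle|\lesssim ca,\qquad|\langle z,u\rangle|\lesssim ca(|T|+k)^{1/2}\|u\|\quad\text{for }u\in\mathscr S_T.\tag{5.12}$$

Step 2 produces a constant $K\ge4$ from the constant in Lemma 10 alone. We put $\beta=1/(13K)$, and then choose $\epsilon$, $\gamma$ and $c$ small enough. In particular, we require $|\langle z,e_{T,t}\rangle|\le\beta a/2$.

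*Step* 1. *The first phase of the search.* Call $T$ *settled* if every addition gains at most $2a^2$ in residual sum of squares and every deletion costs more than $\beta^2a^2$. From an unsettled set, the algorithm does one of two things.

- It adds a knot with the largest gain, and this gain is at least $a^2$.
- It deletes a knot at cost at most $\beta^2a^2$, and no addition would have gained more than $2a^2$.

In either case the criterion falls by at least $a^2/2$. Starting from $G$, it can fall by at most $a^2|G|$ in total. So a first settled set $T^*$ is reached in fewer than $2N$ steps.

Up to that time, (5.12) translates the two alternatives into statements about $g$. An addition of $t$ to $T$ has $|c_T(t)|\ge\max(a,M_T)/2$. A deletion of $t$ from $T$ has $M_T\le2a$ and $|c_{T\setminus\{t\}}(t)|\le2\beta a$. Also $M_{T^*}\le2a$.

In Steps 2 to 4 we prove

$$\|g-P_{T^*}g\|^2\lesssim a^2p.\tag{5.13}$$

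This is trivial for $p=0$, so let $p\ge1$. Let $S_0$ be the knot set of $g$. Let $S$ consist of $S_0$, the points $0$ and $N$, and the $k$ nearest points of $T^*$ on either side of each point of $S_0$, as far as they exist. Then $|S|\lesssim p$. Boxes and weights are defined from this $S$.

*Step* 2. *The thinned search.* Order the grid points of each box by the time of their first deletion, putting last those that are not deleted before $T^*$ is reached. Mark the last $k$ points. From each iterate $T$, form $\tilde T$ by removing the unmarked box points that have not yet been deleted once. While a box contains such a point, it contains all its marked points. Hence $\tilde T$ is a thinning of $T$.

The first thinned set is a set $\Sigma$ as in Lemma 12, and it contains $S_0$. Each step of the algorithm is either repeated by $\tilde T$, or is a deletion that leaves $\tilde T$ unchanged. Lemma 10 shows, for small $\epsilon$ and a constant $K\ge 4$, that

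$$|\tilde c(t)|\ge\max(a,\tilde M)/K\qquad\text{at each addition},\tag{5.14}$$

$$\tilde M\le Ka\qquad\text{before each deletion and at the end}.\tag{5.15}$$

For a deletion of $t$ from $T$, put $T^-=T\setminus\{t\}$. Then $r_{T^-}=r_T+c_{T^-}(t)e_{T^-,t}$. For every $s$, both $D_T(s)$ and $|\langle e_{T^-,t},(\cdot-s)_+^{k-1}\rangle|$ are at most $D_{T^-}(s)$. Hence $M_{T^-}\le M_T+|c_{T^-}(t)|\le4a$. Apply Lemma 10 to $T^-$ and its thinning. For small $\epsilon$,

$$|\tilde c(t)|\le3\beta a\qquad\text{at each deletion from }\tilde T.\tag{5.16}$$

Steps 3 and 4 concern the thinned search, and we omit the tildes there.

*Step* 3. *A run of additions.* Put $\mathcal E(r)=\langle Wr,r\rangle$ and $\theta=1/(40K^2)$. Let $e$ be the unit vector of any step, and let $w=w(I_*)$ be its weight. For small $\gamma$, Lemma 11 gives

$$|\langle We,e\rangle-w|\le\theta w,\qquad|\langle r_T,We\rangle|\le\theta M_Tw,\tag{5.17}$$

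the latter for every $T$ that contains the larger of the two knot sets of the step. For $v\perp e$ we have $\langle v,We\rangle=\langle W^{1/2}v,(W^{1/2}-wW^{-1/2})e\rangle$. So Lemma 11 with $s=\pm\frac12$ also gives

$$|\langle v,We\rangle|\le\theta\,w^{1/2}\mathcal E(v)^{1/2}.\tag{5.18}$$

Consider a maximal run of additions $i=1,\dots,q$, with unit vectors $e_i$, coefficients $c_i=\langle g,e_i\rangle$ and weights $w_i$. Let $r_i$ and $M_i$ be the values after addition $i$, so that $r_{i-1}=r_i+c_ie_i$. We claim that

$$\mathcal E(r_0)-\mathcal E(r_q)\ge\frac{a^2}{2K^2}\sum_{i=1}^qw_i.\tag{5.19}$$

One addition can make $M$ much larger, so (5.17) cannot be used step by step. Instead, let $i'\in[i,q]$ be the largest index such that $|c_j|>2|c_i|$ for all $i<j\le i'$. The blocks $[i,i']$ are nested or disjoint. By (5.14) if $i'<q$, and by (5.14) and (5.15) if $i'=q$,

$$M_{i'}\le2K^2|c_i|.$$

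Put

$$\Delta_i=\mathcal E(r_{i-1})-\mathcal E(r_{i'}),\qquad\Delta_i'=\mathcal E(r_i)-\mathcal E(r_{i'}),\qquad v=\sum_{i<j\le i'}c_je_j.$$

Then $v\perp e_i$, and

$$\Delta_i-\Delta_i'=c_i^2\langle We_i,e_i\rangle+2c_i\langle r_{i'},We_i\rangle+2c_i\langle v,We_i\rangle.$$

By (5.18), the last term is at least $-\theta c_i^2w_i-\theta\mathcal E(v)$. By (5.17),

$$\mathcal E(v)=\Delta_i'-2\langle r_{i'},Wv\rangle\le\Delta_i'+4K^2\theta|c_i|\sum_{i<j\le i'}|c_j|w_j.$$

Using (5.17) for the first two terms as well, we obtain

$$\Delta_i\ge(1-\theta)\Delta_i'+\tfrac34c_i^2w_i-\theta|c_i|\sum_{i<j\le i'}|c_j|w_j.\tag{5.20}$$

The quantity $\Delta_i'$ is the sum of the $\Delta_j$ over the maximal blocks in $(i,i']$, so (5.20) can be iterated. Let $n_j$ be the number of indices $i$ with $i<j\le i'$. Counting outwards from $j$, the $l$th of them has $|c_i|\le2^{-l}|c_j|$ and $n_i=n_j-l$. Since $\sum_{l\ge1}(2(1-\theta))^{-l}\le2$, iteration gives

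$$\mathcal E(r_0)-\mathcal E(r_q)\ge(\tfrac34-2\theta)\sum_j(1-\theta)^{n_j}c_j^2w_j.$$

By (5.14), $|c_j|\ge2^{n_j}a/K$. This proves (5.19).

*Step* 4. *The weighted criterion.* Put

$$\Psi(T)=\mathcal E(r_T)+\frac{a^2}{4K^2}\mathrm{tr}(WP_T).$$

Each step changes the trace by $\pm\langle We,e\rangle$, and $w/2\le\langle We,e\rangle\le2w$. By (5.19), a maximal run of additions does not increase $\Psi$.

By (5.15) to (5.17), a deletion increases $\mathcal E$ by at most $(18\beta^2+6\beta\theta K)a^2w\le20\beta^2a^2w$. It lowers the trace term by at least $a^2w/(8K^2)$, which is larger. So deletions do not increase $\Psi$ either.

Initially $r_\Sigma=0$. By Lemma 12(i), the residual $r$ of the last thinned set $T$ satisfies

$$\mathcal E(r)\le\Psi(\Sigma)\lesssim a^2p.$$

It remains to remove the weights. Expand $r$ in the B-splines of $T\cup S_0$, and let $u$ be the sum of the terms that have a knot in $S_0$. The other terms belong to $\mathscr S_T$. Hence $\|r\|^2=\langle r,u\rangle$, and $\|u\|\lesssim\|r\|$ by (5.2).

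Thinning removes no point of $S$. So the $k$ nearest knots on either side of a point of $S_0$ are the same in $T$ as in $T^*$, and all knots of $u$ lie in $S$. Lemma 12(ii) gives

$$\|r\|^2=\langle Wr,u\rangle+\langle r,u-Wu\rangle\lesssim\mathcal E(r)^{1/2}\|r\|+\gamma\|r\|^2.$$

The constant here does not depend on $\gamma$. For small $\gamma$, therefore, $\|r\|^2\lesssim\mathcal E(r)$. Since $T\subset T^*$, (5.13) follows.

*Step* 5. *The number of knots and the later iterates.* Now let $r=g-P_{T^*}g=\sum\alpha_jB_j$, expanded in the B-splines of $T^*\cup S_0$. All but $(2k+1)p$ points $t\in T^*$ are such that no $B_j$ with knot $t$ has a knot in $S_0$. For such a point, with $e=e_{T^*\setminus\{t\},t}$,

$$\langle g,e\rangle=J_t(P_{T^*}g)\,D_{T^*\setminus\{t\}}(t)=-\sum_{j:\ t\text{ is a knot of }B_j}\alpha_j\langle B_j,e\rangle.$$

The left side exceeds $\beta a/2$ in absolute value, because $T^*$ is settled. Square and sum over $t$. By (5.2) and (5.13),

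$$|T^*|\lesssim p+\|r\|^2/a^2\lesssim p.$$

By (5.12), the criterion at $T^*$ is at most

$$\|z+r\|^2+a^2|T^*|\le\|z\|^2+Ca^2p.$$

It does not increase afterwards, and this is the first assertion.

For $T=\hat T_\lambda$ put $u=g-P_TY$. The first assertion and (5.12) give

$$\|u\|^2+a^2|T|\le Ca^2p+C''ca(|T|+p+k)^{1/2}\|u\|,$$

where $C''$ does not depend on $c$. For small $c$ the second assertion follows. □

### Proof of Theorem 3

We return to the original scale. For a projection $P$ of rank $d$, the standard covering argument gives $n\|P\varepsilon\|_n^2\le C\sigma^2(d+x)$ with probability at least $1-e^{-x}$. There are at most $e^{\psi(p)}$ knot sets of size $p$. By a union bound, there is a constant $C_3$ such that

$$\xi=\max_T\big(n\|P_T\varepsilon\|_n^2-C_3\sigma^2\psi(|T|)\big)_+$$

satisfies $E\xi\lesssim\sigma^2$.

Fix $p$, and let $g\in\mathscr S_S$, $|S|=p$, attain $b_p$. Expanding squares and using $2xy\le4x^2+y^2/4$, we have for every $T$

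$$\tfrac n2\|\hat m_T-m_0\|_n^2\le\mathrm{RSS}(T)-n\|Y-g\|_n^2+\tfrac32nb_p^2+4C_3\sigma^2\psi(|S\cup T|)+4\xi.\tag{5.21}$$

Put $L_p=\log(eN/(p+1))$. Then $\psi(|S\cup T|)$ is at most $(p+|T|+1)L_p$, and also at most $\psi(p)+\psi(|T|)$.

Choose $C_1\ge1$ so that $\lambda\ge C_1\sigma^2L_p$ implies $\lambda'\ge8C_3\sigma^2L_p$. For such $\lambda$, put $Z=nb_p^2+\lambda(p+1)+\xi$. The set $S'$ of Theorem 2 satisfies

$$\mathrm{RSS}(S')-n\|Y-g\|_n^2\le\lambda'(p-|S'|).$$

So (5.21) gives $n\|\hat m_{S'}-m_0\|_n^2+\lambda|S'|\lesssim Z$. By Theorem 2,

$$n\|\hat m_\lambda-m_0\|_n^2+\lambda|\hat T_\lambda|\lesssim Z,\qquad\mathrm{RSS}(\hat T_\lambda)-n\|Y-g\|_n^2\le CZ.\tag{5.22}$$

Taking expectations proves (i).

For (ii), put $C_2=4C_3$. One of the candidate values $\lambda$ lies between $C_1\sigma^2L_p$ and $2C_1\sigma^2L_p$. For this value, (5.22) and the bound $\psi(|\hat T_\lambda|)\le\psi(p)+(|\hat T_\lambda|+1)L_p$ show that

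$$\mathrm{RSS}(\hat T_\lambda)+C_2\sigma^2\psi(|\hat T_\lambda|)\le n\|Y-g\|_n^2+CZ.$$

The left side is no larger at $\hat\lambda$. Insert this in (5.21) with $T=\hat T_{\hat\lambda}$ and take expectations. □

### Proof of Corollary 4

Let $1\le j\le N$. Call a cell heavy if the variation of $m_0^{(k-1)}$ on it exceeds $V/j$. Take as knots all grid points within $2k$ cells of a heavy cell. Add $O(j)$ further knots, so that every knot interval other than a heavy cell has length at most $2/j$ and variation at most $2V/j$.

A local quasi-interpolant that reproduces polynomials [de Boor (1978)] has error $O(|\tilde I|^{k-1}V(\tilde I))$ on each knot interval. Here $\tilde I$ is the union of that interval and its $k-1$ neighbours on each side within $[0,1]$, and $V(\tilde I)$ is the variation of $m_0^{(k-1)}$ on $\tilde I$.

If $\tilde I$ contains no heavy cell, this error is $O(Vj^{-k})$. Otherwise $\tilde I$ consists of single cells, each with $O(n/N)$ design points. These intervals contribute $O(V^2N^{1-2k})$ in total to the squared empirical norm. Hence

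$$b_p^2\lesssim V^2(j^{-2k}+N^{1-2k})\qquad\text{for some }p\lesssim j.$$

For $j>N$ the same holds with all of $G$ as knots. Apply Theorem 3(i) with $j=1+\lfloor(nV^2/\lambda)^{1/(2k+1)}\rfloor$. □

### Proof of Proposition 5

On the stretched scale, let $Y=hB$, where $B$ is a B-spline of $G$ nearest to the middle of $[0,N]$. Then the minimum of the criterion is at most $(k+1)a^2$.

A B-spline of a one-point set that does not vanish near the middle has a support of length of order $N$. By Lemma 7 and (5.1), $|\langle B,e_{\emptyset,t}\rangle|\lesssim N^{-1/2}$ for all $t$. Also $\|P_\emptyset B\|\lesssim N^{-1/2}$ by (5.3). Take $h^2=c'a^2N$ with $c'$ small. Then no addition gains as much as $a^2$, while $\|Y-P_\emptyset Y\|^2\gtrsim a^2N$ for large $N$. □

## References

ACHARYA, J., DIAKONIKOLAS, I., LI, J. and SCHMIDT, L. (2016). Fast algorithms for segmented regression. In *Proceedings of the 33rd International Conference on Machine Learning*.

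BIRGÉ, L. and MASSART, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3** 203–268.

BREIMAN, L. (1991). The Π method for estimating multivariate functions from noisy data (with discussion). *Technometrics* **33** 125–160.

COMBES, J. M. and THOMAS, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* **34** 251–270.

DAVIES, P. L. and KOVAC, A. (2001). Local extremes, runs, strings and multiresolution (with discussion). *Ann. Statist.* **29** 1–65.

DE BOOR, C. (1978). *A Practical Guide to Splines*. Springer, New York.

DEMKO, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* **14** 616–619.

FRIEDMAN, J. H. (1991). Multivariate adaptive regression splines (with discussion). *Ann. Statist.* **19** 1–141.

FRIEDMAN, J. H. and SILVERMAN, B. W. (1989). Flexible parsimonious smoothing and additive modeling (with discussion). *Technometrics* **31** 3–39.

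FRYZLEWICZ, P. (2018). Tail-greedy bottom-up data decompositions and fast multiple change-point detection. *Ann. Statist.* **46** 3390–3421.

GUNTUBOYINA, A., LIEU, D., CHATTERJEE, S. and SEN, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* **48** 205–229.

KOHLER, M. (1999). Nonparametric estimation of piecewise smooth regression functions. *Statist. Probab. Lett.* **43** 49–55.

MAMMEN, E. and VAN DE GEER, S. (1997). Locally adaptive regression splines. *Ann. Statist.* **25** 387–413.

ORTELLI, F. and VAN DE GEER, S. (2021). Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.* **49** 2755–2773.

SHEN, Y., HAN, Q. and HAN, F. (2022). On a phase transition in general order spline regression. *IEEE Trans. Inform. Theory* **68**. arXiv:2004.10922.

SIEGEL, J. W. and XU, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inform. Theory* **68**. arXiv:2106.15000.

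SMITH, P. L. (1982). Curve fitting and modeling with splines using statistical variable selection techniques. NASA Contractor Report 166034.

STONE, C. J., HANSEN, M. H., KOOPERBERG, C. and TRUONG, Y. K. (1997). Polynomial splines and their tensor products in extended linear modeling (with discussion). *Ann. Statist.* **25** 1371–1470.

XU, Z., CAI, Y. and TAN, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

ZHANG, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory* **57** 4689–4708.
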